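# How Many Peers Is Optimization Worth? An Essay on Choosing Toolkits

Claude

*Autonomous unpublished manuscript*

**Abstract:** Choosing a toolkit while learning what the tools are worth is a Bayesian bandit problem with dependent arms. We compare one decision maker who solves it optimally with a community whose members follow a simple rule, receive independent draws from the same unknown distribution, and pool what they see. With $I$ hypotheses, $O(\log I)$ members suffice for the average member to earn the optimizer's payoff *at the same discount factor*, up to any fixed fraction of the stakes (the most that a toolkit's expected payoff varies across hypotheses). The bound does not depend on the discount factor, the number of tools, or their rents. Two rules achieve it: myopia with a bonus for information, and Thompson sampling from a short table tailored to the problem. If one-way functions secure against polynomial-size circuits exist, the logarithm is necessary. There are then problems, with submodular benefits and exponentially large supports, in which the optimizer learns the best toolkit in two days, while at any fixed discount factor a community of $o(\log I)$ members earns essentially nothing from any rule of polynomial size.

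## 1. Introduction

An economist who replaces an optimizing agent with a rule of thumb would like to know how much the agent gives up. This is hard to find out in just the cases where rules of thumb are needed, because in those cases the optimum is unknown.

Francetich and Kreps (2014, 2020) study a natural example. Each day, a decision maker rents a set of tools. She does not know the distribution of their values, and she sees the values only of the tools she carries. Toolkits overlap and tools may be correlated, so the Gittins index does not apply. Francetich and Kreps prove that several heuristics do well in the long run. Their main concern, though, is with discount factors bounded away from one, and there they rely on simulation. Except in very small examples, they can compare heuristics only with one another.

They also remark that a plumber may find her problem easy, because she can draw on the experience of her peers. We turn that remark into a unit of measurement. *How many people, following a simple rule and sharing their experience, does it take to do as well per head as one person who optimizes?*

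The answer is of order $\log I$, where $I$ is the number of hypotheses.

1. That many suffice if each member maximizes today's payoff plus a bonus for information. The rule looks no further than tonight's posterior and does not use the discount factor. It nearly matches the optimizer at all discount factors simultaneously (Proposition 1).
2. That many also suffice if members do no maximizing, but run Thompson sampling from a suitable short table (Proposition 2). A lone decision maker can substitute a logarithmically longer horizon for peers (Proposition 3).
3. If one-way functions exist, a smaller order does not suffice in the worst case for *any* rule of polynomial size, however much work went into designing it for the problem at hand (Proposition 4).

The main obstacle is timing. Twenty people cannot in general do in one day what one person does in twenty, since each experiment may depend on the result of the last. At a fixed discount factor, a few days' delay is costly. The community must keep pace with the optimizer, although it never runs her strategy.

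The closest earlier work trades immediate loss against information. Russo and Van Roy (2016, 2018) bound regret by charging it to the entropy of the prior, an accounting device that we borrow. Foster, Kakade, Qian, and Rakhlin (2021) and Foster, Golowich, and Han (2023) show that one-step rules attain the best worst-case sample complexity up to factors involving $\log I$. Their extra observations are taken in sequence, and Proposition 3 is a Bayesian relative of their results. Propositions 1 and 2 show that the extra observations can be taken in parallel, with the Bayes optimum of the given problem as the benchmark.

Direct comparisons with the Bayes optimum are known for independent arms (Guha and Munagala 2013; Sellke and Valiant 2026) and for identifying well-separated hypotheses (Gan, Jia, and Li 2021). Scoring experiments by entropy goes back to Lindley (1956), and greedy selection of batches is studied by Krause and Guestrin (2005) and Chen and Krause (2013). Chernoff (1959) attaches a lottery over experiments to each hypothesis.

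On the negative side, Liberatore (2004) gives evidence that succinct Markov decision problems lack short optimal policies. Brukhim, Pacchiano, Dudík, and Schapire (2025) construct bandits that two queries solve but that are computationally hard. Proposition 4 measures how much experience it takes to overcome hardness of this kind.

The form of our comparison is that of Bulow and Klemperer (1996), who weigh an optimal auction against a simple one with an extra bidder. As in Ellison and Fudenberg (1993), our agents simply follow their rule, so the free riding studied by Bolton and Harris (1999) is set aside. Our constants are large. The results concern orders of growth and will not rank heuristics on a test problem with four hypotheses.

Section 2 gives the model, Section 3 the heuristics, and Section 4 the lower bound. Proofs are in the appendix.

## 2. Formulation

The single-person problem is that of Francetich and Kreps.

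- There is a finite set $X$ of tools, with rents $c_x>0$. At each date $t=0,1,\ldots$, the decision maker chooses a toolkit $K_t\subseteq X$.
- There are $I\ge2$ hypotheses $\mu_1,\ldots,\mu_I$, each a distribution with finite support on $\mathbb R_+^X$. The true index $\theta$ is drawn from a prior $\pi^0$. Given $\theta$, the value vectors $v_t$ are independent with distribution $\mu_\theta$.
- She observes $(v_t(x))_{x\in K_t}$ and receives $U\big((v_t(x)1_{K_t}(x))_{x\in X}\big)-\sum_{x\in K_t}c_x$, where $U$ is nondecreasing.

Let $w_i(K)$ be the expected one-day payoff of $K$ under $\mu_i$. For a belief $p$, let $w(p,K)=\sum_ip_iw_i(K)$. At discount factor $\delta\in(0,1)$, a strategy $\sigma$ earns
$$u(\sigma)=(1-\delta)\,\mathbf E\sum_{t\ge0}\delta^tw_\theta(K_t).$$
The maximum, $u^*(\delta)$, is attained by a pure strategy. We call $T=1/(1-\delta)$ the *horizon*.

A *community* has $m$ members, who face the same $\theta$. Each day, each member chooses her own toolkit, pays her own rents, and receives her own independent draw from $\mu_\theta$. Toolkits and observations are pooled overnight. We write $\mathcal F_t$ for the pooled history before date $t$ and $\pi^t$ for the posterior. The community's payoff is the *average* of its members' payoffs, so every experiment is paid for.

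*Some preliminary notation*

The *stakes* are
$$B=\max_K\max_{i,j}\big[w_i(K)-w_j(K)\big].$$
We assume $B>0$, since otherwise nothing is worth learning. Rents cancel in $B$. In particular, if $U(v)=\max_xv(x)$ and values lie in $[0,1]$, then $B\le1$ whatever the rents.

Let $H=-\sum_i\pi_i^0\ln\pi_i^0\le\ln I$ be the entropy of the prior. Let $\mu_i^K$ be the distribution under $\mu_i$ of what is seen with toolkit $K$, and let $\mu_p^K=\sum_ip_i\mu_i^K$. One day's use of $K$ at belief $p$ reduces entropy, in expectation, by
$$J(p,K)=\sum_ip_i\,\mathrm{KL}(\mu_i^K\,\|\,\mu_p^K).$$
Throughout, $\alpha\in(0,1)$ is an accuracy parameter.

## 3. Two Prior-Based Heuristics

Nothing in this section uses the fact that arms are sets of tools. The results hold for every Bayesian bandit with finitely many arms, signals, and hypotheses.

*A. Myopia with a bonus*

Peers alone do not rescue a myopic decision maker. In Example 5.1 of Francetich and Kreps (2014), the myopically best toolkit is uninformative, and a myopic community of any size carries it forever. So we reward each member for the information she adds.

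**Myopia with a Bonus.** *At date $t$, the members choose in order, before any of that day's values are seen. Member $\ell$ chooses a toolkit that maximizes*
$$w(\pi^t,K)+\beta_tJ_\ell(K),\qquad\beta_t=\frac{40B(t+1)}{\alpha^5}.$$
*Here $J_\ell(K)=\mathbf E[J(\pi^{t,\ell-1},K)\mid\mathcal F_t]$, where $\pi^{t,\ell-1}$ is the posterior that will result from the day's first $\ell-1$ observations. Ties are broken by a fixed order.*

**Proposition 1.** *If $m\ge40H/\alpha^6$, a community that uses myopia with a bonus earns at least $u^*(\delta)-15\alpha B$, for every $\delta\in(0,1)$.*

The optimal strategy changes with $\delta$, but the community's behavior does not. Note also that it would not do to have a few members carry every tool. That toolkit is the most informative, but its rent can be arbitrarily large relative to $B$.

*B. Thompson sampling from a table*

The first heuristic requires a daily search over toolkits. Thompson (1933) sampling requires none: one draws a hypothesis from the posterior and looks up its best toolkit. Francetich and Kreps identify two defects of that rule. It ignores compromise toolkits, and it ignores tools whose only merit is that they are informative. Both defects can be repaired by changing what is looked up.

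A *table* gives a lottery $\lambda_{i,s}$ over toolkits for each hypothesis $i$ and each date $s$. A *random date* is a draw that equals $s$ with probability $(1-\delta)\delta^s$. Let $L=\lfloor\alpha T\rfloor$.

**Thompson Sampling from a Table.** *At date $t$, each member independently draws $i$ from $\pi^t$, picks a date $s$, and carries a toolkit drawn from $\lambda_{i,s}$. If $t<2L$, then $s$ is a random date. If $t\ge2L$, then $s$ is a random date with probability $\alpha$, and $s=t-2L$ otherwise.*

**Proposition 2.** *For every problem, $\delta$, and $\alpha$, there is a table with the following properties. Each of its lotteries involves at most $I^2$ toolkits, and it is constant in $s$ for $s\ge\lceil T\ln(1/\alpha)\rceil$. If $m\ge20H/\alpha^5$, a community that samples from it earns at least $u^*(\delta)-15\alpha B$.*

The table is a condensed record of how often an optimizer carries each toolkit at date $s$ when $\mu_i$ is true. It contains nothing about how she responds to what she sees. We do not claim that it is easy to compute. But it is short, and anyone who can apply Bayes' rule can use it.

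A decision maker without peers can use a table with no dates at all, if she is more patient.

**Proposition 3.** *For every problem and $\delta$, there are lotteries $\lambda_1,\ldots,\lambda_I$, each involving at most $I^2$ toolkits, with the following property. Suppose a lone decision maker each day draws $i$ from her posterior and a toolkit from $\lambda_i$. At any horizon $T'\ge10TH/\alpha^3$, she earns at least $u^*(\delta)-3\alpha B$.*

The idea behind Propositions 1 and 2 is this. Imagine an optimizer working alongside the community, unobserved. Read through her history, adding up how much the hypotheses, weighted by the community's current belief, disagree about each toolkit she used. Call the date at which this total passes a small threshold the *frontier*.

Up to the frontier, her history is nearly independent of $\theta$, given what the community knows. So the community can do about as well as she did on those dates. It can also try toolkits like hers, which tends to remove the disagreement and move the frontier forward by a day.

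Two things could go wrong. The disagreement might survive the community's experiments. But then those experiments use up much entropy, and only $H$ is available. Or the disagreement might return later. But disagreement about a fixed list of toolkits is a nonnegative supermartingale, so once small it is likely to stay small forever. Hence on most days the frontier advances permanently, and the community lags by only a small fraction of the horizon.

## 4. A Limit on All Small Heuristics

Could a cleverer rule manage with fewer members? Consider a sequence of problems indexed by $n$, and fix an exponent $d$. Call a community's rule *small* if its choices at the first $n$ dates are computed, from the pooled observations and coin tosses, by a Boolean circuit with at most $n^d$ gates. The circuit may depend in any way on the problem, on $m$, and on $\delta$. Later choices are unrestricted.

We use the basic assumption of cryptography, in its form for circuits.

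**Condition A (one-way functions).** *There are functions $f_n:\{0,1\}^n\to\{0,1\}^n$, computable in polynomial time, such that for every exponent $d$ and all large $n$, no randomized circuit with $n^d$ gates finds a preimage of $f_n(y)$, for uniform $y$, with probability above $1/n$.*

**Proposition 4.** *Suppose Condition A holds, and let $k=\lfloor(\log_2n)/4\rfloor$. For all large $n$, there is a problem with polynomially many tools, $I\le2n^4$, submodular $U$, and $B=2$, such that:*

*(a) Posteriors and myopically optimal toolkits can be computed in polynomial time.*

*(b) A decision maker who knows $\theta$ earns 1, and $u^*(\delta)\ge\delta^2$ for every $\delta$.*

*(c) For each $d$, once $n$ is large enough, every small rule earns at most*
$$\delta^{\lfloor k/m\rfloor}+3/\sqrt n$$
*for all $m$ and $\delta$ with $mT\le n$.*

Take $\delta=0.99$. The optimizer earns over 98 percent of what clairvoyance would give. A community of $o(\log I)$ members with a small rule earns nothing in the limit. On these problems, for fixed $\delta$ and $\alpha$, the rule of Proposition 2 with $O(\log I)$ members is small once its probabilities are rounded to $n$ binary places. So the two propositions together determine the order of the number of peers required. Taking $m=1$ shows that the logarithm in Proposition 3 is needed as well.

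**Example 4.1.** Write $f=f_n$ and $M=2kn$. Identify $\{0,1\}^n$ with the field of $2^n$ elements, and put
$$\phi(q)=(1,q,\ldots,q^{2k-1})\in\{0,1\}^M.$$
By Vandermonde's determinant, the images of any $2k$ or fewer distinct strings are linearly independent. Sums and inner products of bits are taken modulo 2.

Fix a list $Z$ of $n^4$ vectors in $\{0,1\}^M$ such that, for every nonzero $a$, the average of $(-1)^{a\cdot z}$ over $Z$ is at most $1/n$ in absolute value. This is a small-bias set in the sense of Naor and Naor (1993). One exists, since by Hoeffding's inequality a random list fails with probability at most $2^{M+1}e^{-n^2/2}<1$. A hypothesis is a pair $(b,z)\in\{0,1\}\times Z$, and the prior is uniform. Hypotheses that give the same distribution may be merged.

The tools fall into categories, as in Francetich and Kreps's example of a law firm. The function $U$ is the sum, over categories, of the largest value in the category, so it is nondecreasing and submodular. There are three groups of tools, whose values are independent across groups given the hypothesis.

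1. *Two prize tools*, numbered 0 and 1, each in its own category and with rent 1. Tool $b$ has value $n$ with probability $2/n$, and value 0 otherwise. The other tool always has value 0.

2. *A clue tool*, in its own category and with rent 1. Each day a uniform $y$ is drawn, and the tool reports $q=f(y)$ and the bit $b+z\cdot\phi(q)$. Specifically, number the possible reports $j=1,\ldots,2^{n+1}$. The tool's value is $1\pm j/2^{n+1}$, with a fair random sign.

3. *Circuit tools.* Fix a polynomial-size circuit for $\phi\circ f$ with fan-in at most two. Let each of its $M$ outputs be a node that copies one incoming wire and has no outgoing wire. There is a category for each node. An input node has one tool for each of its two values. Any other node has one tool for each assignment of bits to its incoming wires. Thus a tool $x$ specifies an output bit $o(x)$ for its node, and a bit $x(\omega)$ for each wire $\omega$ touching that node.

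   Each day, draw independent fair bits $\xi_{\omega,0},\xi_{\omega,1}$ for each wire. Independently, draw bits $\zeta_\nu$ for the nodes, uniformly subject to $\sum_\nu\zeta_\nu=0$. A tool $x$ at node $\nu$ has the signal
$$\psi(x)=\zeta_\nu+\sum_{\omega\text{ touching }\nu}\xi_{\omega,x(\omega)}+\begin{cases}z_j\,o(x)&\text{if $\nu$ is the $j$th output,}\\0&\text{otherwise.}\end{cases}$$
   Its value is $n$ if $\psi(x)=0$ and $n+1$ if $\psi(x)=1$. Its rent is $n+\frac12$.

The random bits are masks of the kind used for conditional disclosure of secrets (Gertner, Ishai, Kushilevitz, and Malkin 2000). A toolkit that spells out the circuit's computation on $y$ cancels them and reveals $z\cdot\phi(f(y))$. The optimizer takes one clue, inverts $f$, and learns $b$. Anyone who cannot invert $f$ must collect of order $\log I$ bits before they tell her anything about $b$.

Two features of the example limit its scope. First, it uses a sum of maxima, and we do not know whether the bound holds for $U(v)=\max_xv(x)$. Second, its supports are exponentially large. At a fixed discount factor, large supports cannot be avoided: with polynomially many possible value vectors, any fixed number of days of the optimal strategy can be written out as a tree of polynomial size. How many peers are needed when supports are small and the horizon grows remains open.

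## Appendix

If $P$ is a distribution on a finite set, $\sqrt P$ is a unit vector in Euclidean space. Given distributions $P_i$ with weights $p_i$ and mixture $P_p$, define their *disagreement* as
$$D=1-\Big\|\sum_ip_i\sqrt{P_i}\Big\|^2=\sum_{i,j}p_ip_j\Big(1-\big\langle\sqrt{P_i},\sqrt{P_j}\big\rangle\Big).$$
This is the variance of the vector $\sqrt{P_i}$. Therefore
$$D=\min_y\sum_ip_i\|\sqrt{P_i}-y\|^2\le\sum_ip_i\|\sqrt{P_i}-\sqrt{P_p}\|^2\le2D,\tag{A.1}$$
where the last inequality holds because $\sqrt{P_p}\ge\sum_ip_i\sqrt{P_i}$ coordinatewise.

Let $g(p,K)$ be the disagreement of the distributions $\mu_i^K$. It is concave in $p$, so for fixed $K$ it is a nonnegative supermartingale along any sequence of posteriors. Since $\|\sqrt P-\sqrt Q\|^2\le\mathrm{KL}(P\|Q)$, (A.1) also gives $g(p,K)\le J(p,K)$.

Let $\Delta_t\ge0$ be the expected fall in entropy from $\pi^t$ to $\pi^{t+1}$. Then $\sum_t\Delta_t\le H$.

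Let $\bar w=\sum_i\pi_i^0\max_Kw_i(K)$. No expected one-day payoff exceeds $\bar w$, and the definition of $B$ gives
$$\bar w-B\le\max_Kw(\pi^0,K)\le u^*(\delta).\tag{A.2}$$

Put $\gamma=\alpha^2/10$. Fix a pure strategy $\sigma$ for a lone decision maker, with toolkits $K_0,K_1,\ldots$. For a belief $p$ and an integer $r\ge0$, the *frontier* $\tau(p,r)$ is the first $t\le r$ such that
$$\sum_{s=0}^tg(p,K_s)>\gamma,$$
or $r$ if there is no such $t$. Her *record* $R$ consists of her observations at dates before $\tau$. It determines $\tau$ and $K_0,\ldots,K_\tau$.

The first lemma rests on a chain rule for Hellinger distance. Versions of that rule appear in Jayram (2009) and Foster et al. (2021); we prove the one we need.

**Lemma 1.** *Let $\theta$ have distribution $p$, and let $\tau=\tau(p,r)$. Write $\mathbf E'$ for expectation when $\theta$ and $R$ are drawn independently from their marginal distributions.*

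*(a) If $0\le F\le1$, then $\mathbf EF(\theta,R)\le2\mathbf E'F(\theta,R)+8\alpha^2$.*

*(b) For $s\le r$, $\ \mathbf E[w_\theta(K_s)-w(p,K_s)]\le B\big(2\alpha+\mathbf P(\tau<s)\big)$.*

*Proof.* Let $P_i$ be the distribution of $R$ under $\mu_i$. Let $Q$ be its distribution when value vectors are drawn independ from day to day from $\sum_ip_i\mu_i$. Fix $i$ with $p_i>0$. Let $\Lambda_t$ be the ratio of the two likelihoods of the observations before date $t$, which is a $Q$-martingale with mean one. Put
$$h_{i,s}=\tfrac12\big\|\sqrt{\mu_i^{K_s}}-\sqrt{\mu_p^{K_s}}\big\|^2,\qquad d_i=\mathbf E_Q\sum_{s<\tau}h_{i,s}.$$
By (A.1) and the definition of $\tau$, we have $\sum_ip_id_i\le\gamma$.

Under $Q$, the conditional mean of $\sqrt{\Lambda_{s+1}}$ given the past is $(1-h_{i,s})\sqrt{\Lambda_s}$. Let $\tau'$ be the minimum of $\tau$ and the first $t$ with $\Lambda_t>4$. Then
$$1-\mathbf E_Q\sqrt{\Lambda_{\tau'}}=\mathbf E_Q\sum_{s<\tau'}h_{i,s}\sqrt{\Lambda_s}\le2d_i.$$
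Since $\mathbf E_Q\Lambda_{\tau'}=1$, it follows that $\mathbf E_Q(\sqrt{\Lambda_{\tau'}}-1)^2\le4d_i$.

On $\{\tau'<\tau\}$ we have $\sqrt{\Lambda_{\tau'}}>2$, and $y\le2(y-1)^2$ for $y\ge2$. Hence
$$\mathbf E_Q\sqrt{\Lambda_\tau}\ge\mathbf E_Q\sqrt{\Lambda_{\tau'}}-\mathbf E_Q\big[\sqrt{\Lambda_{\tau'}}1_{\{\tau'<\tau\}}\big]\ge1-2d_i-8d_i.$$
That is, $\|\sqrt{P_i}-\sqrt Q\|^2\le20d_i$. By (A.1), the disagreement of the $P_i$ is at most $20\gamma$, and so
$$\sum_ip_i\|\sqrt{P_i}-\sqrt{P_p}\|^2\le40\gamma=4\alpha^2.$$
The left side is the squared distance between the square roots of the joint and product distributions of $(\theta,R)$. Part (a) follows from the inequality $y\le2y'+2(\sqrt y-\sqrt{y'})^2$.

By Cauchy-Schwarz, these two distributions are within $2\alpha$ in total variation. The function
$$1_{\{\tau\ge s\}}[w_\theta(K_s)-w(p,K_s)]$$
depends only on $(\theta,R)$ and has $\mathbf E'$-mean zero. Subtracting its minimum over $\theta$ gives a function with values in $[0,B]$. This changes both expectations equally, since $R$ has the same marginal under each. So the original function has $\mathbf E$-mean at most $2\alpha B$. On $\{\tau<s\}$ the payoff difference is at most $B$, which proves (b). ∎

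Now let a community follow any rule. Let the lone decision maker face the same $\theta$, with draws that are independent of the community's given $\theta$. Let $\lambda^\sigma_{i,s}$ be the distribution of her toolkit $K_s$ under $\mu_i$. Define $u_s=\mathbf Ew_\theta(K_s)$ and
$$A_{t,s}=\mathbf E\sum_{i,K}\pi_i^t\lambda^\sigma_{i,s}(K)\,w(\pi^t,K),\qquad e_{t,s}=\mathbf E\sum_{i,K}\pi_i^t\lambda^\sigma_{i,s}(K)\,g(\pi^{t+1},K).$$
Thus $A_{t,s}$ is the payoff from imitating, at date $t$, her choice at date $s$. The quantity $e_{t,s}$ is the disagreement about the imitated toolkit that remains the next morning. Note that
$$A_{t,s}=\mathbf Ew(\pi^t,K_s)\ge u_s-B.$$
Let $S_t$ be a random date if $t<2L$, and let $S_t=t-2L$ otherwise.

The second lemma is the main step. Its division of a history into understood and unexplored parts recalls Kearns and Singh (2002), and its accounting of progress and setbacks recalls Schulman (1996).

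**Lemma 2.** *Let $\eta=(1-\delta)\sum_{t\ge L}\delta^t\sum_{s\le t}e_{t,s}$. Then*
$$(1-\delta)\sum_{t\ge0}\delta^t\,\mathbf EA_{t,S_t}\ge u(\sigma)-B\big(12\alpha+20\eta/\alpha^3\big).$$

*Proof.* Put $\tau_r=\tau(\pi^r,r)$. Call date $r$ a *success* if
$$\sum_{s=0}^{\tau_r}g(\pi^{r'},K_s)\le\gamma\quad\text{for every }r'>r,$$
and a *failure* otherwise. After a success at $r$, we have $\tau_{r'}\ge\tau_r+1$ for every $r'>r$. Therefore $\tau_t$ is at least the number of successes before $t$.

We bound the probability of failure at $r$. Condition on $\mathcal F_r$, and apply Lemma 1 with $p=\pi^r$. For a fixed value $\rho$ of the record, the toolkits $K_0,\ldots,K_{\tau_r}$ are fixed. So
$$G_{r'}(\rho)=\sum_{s=0}^{\tau_r(\rho)}g\big(\pi^{r'},K_s(\rho)\big)$$
is a nonnegative supermartingale in $r'$. Let
$$F(i,\rho)=\mathbf P\Big(\sup_{r'>r}G_{r'}(\rho)>\gamma\ \Big|\ \mathcal F_r,\ \theta=i\Big).$$
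Given $\theta$, the record is independent of the community's history. The conditional probability of failure is therefore the mean of $F(\theta,R)$ under the joint distribution. For the product distribution, the maximal inequality gives, for each $\rho$,
$$\sum_i\pi_i^rF(i,\rho)\le\gamma^{-1}\mathbf E[G_{r+1}(\rho)\mid\mathcal F_r].$$
Average over $\rho$, extend the sum defining $G$ to all $s\le r$, apply Lemma 1(a), and remove the conditioning. The result is
$$\mathbf P(r\text{ is a failure})\le8\alpha^2+\frac{20}{\alpha^2}\sum_{s\le r}e_{r,s}.\tag{A.3}$$

Let $N_t$ count the failures $r$ with $L\le r<t$. By (A.3),
$$(1-\delta)\sum_t\delta^t\mathbf EN_t=\sum_{r\ge L}\delta^{r+1}\mathbf P(r\text{ is a failure})\le T\big(8\alpha^2+20\eta/\alpha^2\big).\tag{A.4}$$
For $t\ge2L$ we have $\tau_t\ge t-L-N_t$. So $\tau_t<t-2L$ implies $N_t\ge L+1>\alpha T$. Lemma 1(b), conditional on $\mathcal F_t$, and Markov's inequality give
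$$u_{t-2L}-A_{t,t-2L}\le B\Big(2\alpha+\frac{\mathbf EN_t}{\alpha T}\Big).\tag{A.5}$$
The dates $t<2L$ have total weight $1-\delta^{2L}\le2\alpha$, and the loss at each is at most $B$. Finally,
$$(1-\delta)\sum_t\delta^t\mathbf Eu_{S_t}=(1-\delta^{2L})u(\sigma)+\delta^{2L}u(\sigma)=u(\sigma).$$
Summing (A.5) and using (A.4), the total loss is at most $B(2\alpha+2\alpha+8\alpha+20\eta/\alpha^3)$. ∎

*Proof of Proposition 1*

Fix $\delta$, and let $\sigma$ be optimal for it. Let $a_t$ be the community's expected average payoff at date $t$.

By $J\ge g$ and the supermartingale property,
$$J_\ell(K)\ge\mathbf E[g(\pi^{t+1},K)\mid\mathcal F_t]$$
for every $\ell$ and $K$. The values of $J_\ell$ at the chosen toolkits sum to the day's conditional expected fall in entropy. Each member's objective at her choice is at least its mean under the lottery $\sum_i\pi_i^t\lambda^\sigma_{i,s}$. Averaging over members and taking expectations gives
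$$a_t+\beta_t\Delta_t/m\ge A_{t,s}+\beta_te_{t,s}\qquad\text{for all }t,s.\tag{A.6}$$

We use (A.6) twice. First, since $a_t\le\bar w$ and $A_{t,s}\ge u_s-B$,
$$e_{t,s}\le\frac{\bar w-u_s+B}{\beta_t}+\frac{\Delta_t}m.$$
For $t\ge L$ we have $\beta_t\ge40BT/\alpha^4$. The terms $\bar w-u_s+B$ are nonnegative, and by (A.2),
$$(1-\delta)\sum_t\delta^t\sum_{s\le t}(\bar w-u_s+B)=T\big(\bar w-u^*(\delta)+B\big)\le2BT.$$
Also $(1-\delta)(t+1)\delta^t\le(1-\delta)\sum_{s\le t}\delta^s\le1$. Consequently
$$\eta\le\alpha^4/20+H/m\le3\alpha^4/40.$$

Second, drop the nonnegative term $\beta_te_{t,s}$ from (A.6), set $s=S_t$, and apply Lemma 2. The community earns at least
$$u^*(\delta)-13.5\,\alpha B-\frac{1-\delta}m\sum_t\delta^t\beta_t\Delta_t.$$
The last term is at most $40BH/(\alpha^5m)\le\alpha B$. ∎

*Proof of Proposition 2*

Let $\sigma$ follow an optimal strategy before date $\bar s=\lceil T\ln(1/\alpha)\rceil$, and from then on carry a fixed maximizer of $w(\pi^0,K)$. By (A.2),
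$$u(\sigma)\ge u^*(\delta)-\delta^{\bar s}B\ge u^*(\delta)-\alpha B.$$

To each toolkit associate the $I(I+1)/2$ numbers $w_j(K)$ and $\langle\sqrt{\mu_j^K},\sqrt{\mu_{j'}^K}\rangle$, for $j<j'$. By Carathéodory's theorem, there is a lottery $\lambda_{i,s}$ on at most $I(I+1)/2+1\le I^2$ toolkits that gives these numbers the same means as $\lambda^\sigma_{i,s}$ does. It then gives the same means to $w(p,K)$ and $g(p,K)$ for every $p$. These lotteries form the table. A member who picks date $s$ at date $t$ has expected payoff $A_{t,s}$.

Given $\mathcal F_t$, the members' toolkits are independent of $\theta$ and of one another, with a common distribution $\kappa_t$. Reveal their toolkits and observations one member at a time. The $\ell$th member reduces expected entropy by
$$\mathbf E\sum_K\kappa_t(K)J(\pi^{t,\ell-1},K)\ge\mathbf E\sum_K\kappa_t(K)g(\pi^{t+1},K)\ge\alpha(1-\delta)\sum_s\delta^se_{t,s}.$$
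The first inequality uses $J\ge g$, the supermartingale property, and the $\mathcal F_t$-measurability of $\kappa_t$. The second holds because she uses a random date with probability at least $\alpha$.

Sum over $\ell$ and $t$, and use $\delta^s\ge\delta^t$ for $s\le t$. This gives $H\ge m\alpha\eta$, so $\eta\le\alpha^4/20$.

Each member's date is distributed as $S_t$ with probability $1-\alpha$, and as a random date with probability $\alpha$. By Lemma 2, the first component yields at least $u(\sigma)-13\alpha B$. The second yields at least $u(\sigma)-B$. Her payoff is therefore at least $u(\sigma)-14\alpha B\ge u^*(\delta)-15\alpha B$. ∎

*Proof of Proposition 3*

Let $\sigma$ be optimal at $\delta$. Obtain $\lambda_i$ from $(1-\delta)\sum_s\delta^s\lambda^\sigma_{i,s}$ by the same use of Carathéodory's theorem. Treat the sampler as a community of one. Since $J\ge g$,
$$\Delta_t\ge(1-\delta)\sum_s\delta^s\,\mathbf Eg(\pi^t,K_s).$$
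Apply Lemma 1(b), conditional on $\mathcal F_t$, with $p=\pi^t$ and $r=s$. By Markov's inequality,
$$u_s-A_{t,s}\le B\Big(2\alpha+\gamma^{-1}\sum_{s'<s}\mathbf Eg(\pi^t,K_{s'})\Big).$$
Averaging over a random date $s$, her payoff at date $t$ is at least $u^*(\delta)-B(2\alpha+T\Delta_t/\gamma)$. At horizon $T'$, no date has weight above $1/T'$. Her loss is thus at most $B\big(2\alpha+10TH/(\alpha^2T')\big)\le3\alpha B$. ∎

*Proof of Proposition 4*

We use Example 4.1.

*Payoffs.* The two prize tools contribute $+1$ and $-1$ in expectation, and the clue tool contributes 0. A circuit tool that is alone in its category contributes 0, since its signal is a fair bit. Two or more tools in one category together contribute at most $-n$. Call a toolkit *wasteful* if it has such a duplication.

The contribution of a circuit category never depends on the hypothesis. Away from the outputs, its signals do not involve $z$. At an output, its two signals are independent fair bits. Hence $B=2$, the best payoff given $\theta$ is 1, and wasteful toolkits pay at most $1-n$.

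*Part (a).* The prize tool for the more likely value of $b$ is myopically optimal. The circuit signals are an affine function of uniform bits, whose linear part does not depend on the hypothesis. So all hypotheses consistent with the observed signals give them the same likelihood, and consistency is checked by Gaussian elimination. The same is true of a clue, for which one bit must be checked. The likelihoods for the prize tools are explicit.

*What a toolkit reveals.* Consider a toolkit that is not wasteful. If it misses some node, the bits $\zeta_\nu$ make its circuit signals independent and fair. If it has a tool at every node, they make the signals uniform given their sum.

If two of those tools disagree about a wire $\omega$, the sum contains $\xi_{\omega,0}+\xi_{\omega,1}$. It is then a fair bit, and again nothing is revealed. Otherwise, the tools describe the computation on some input $y$, which can be read from the toolkit. The masks cancel, and the sum is $z\cdot\phi(f(y))$. We then say that the toolkit *queries* $y$.

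*Part (b).* At date 0, take a clue $(q,\,b+z\cdot\phi(q))$. At date 1, query a preimage of $q$, which reveals $b$. Both days have expected payoff 0. From date 2 on, carry prize tool $b$.

*Part (c).* Suppose the first wasteful toolkit is chosen at date $t$. The community's payoff from then on is at most $\delta^t(1-n/(mT))\le0$. So the rule loses nothing if it is changed to carry no tools from that date on. This enlarges its circuit only polynomially. We may thus assume it is never wasteful.

Let $t_0=\lfloor k/m\rfloor$. Dates $t\ge t_0$ contribute at most $\delta^{t_0}$. It suffices to show that any member's expected payoff $\mathbf Ew_\theta(K)$ at a date before $t_0$ is at most $3/\sqrt n$. These dates contain at most $k$ member-days. The payoff $w_\theta(K)$ lies in $[-1,1]$ and depends on $\theta$ only through $b$. We change the experiment twice, keeping this payoff function.

First, let the prize tools always display 0. The original and changed histories can be coupled to agree except with probability $2k/n$. So the expected payoff changes by at most $4k/n$.

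Now fix all randomness that is independent of $(b,z)$: the rule's coins, the strings $q$, the signs, and the fair bits used to simulate circuit signals given their sum. What remains is a decision tree of depth at most $2k$. Each node asks for a linear function of $(b,z)$, with coefficients $(1,\phi(q))$ for a clue or $(0,\phi(f(y)))$ for a query. Append a last question that asks for $b$. The payoff is then a function of the leaf, and there are at most $2\cdot4^k\le2\sqrt n$ leaves.

Second, make $(b,z)$ uniform on all of $\{0,1\}^{M+1}$. A leaf is specified by linear equations. Its indicator is therefore an average of functions $\pm(-1)^{\ell(b,z)}$ with $\ell$ linear. By the choice of $Z$, the mean of each such function changes by at most $1/n$. The same bound holds for the probability of each leaf. So the expected payoff changes by at most $2/\sqrt n$.

In this last experiment, $b$ is a fair bit given the observations unless $(1,0)$ is a sum of some of the coefficient vectors asked. Such a sum contains an odd number of clues. By the linear independence of the vectors $\phi(q)$, each string occurs in it an even number of times. Some string therefore occurs both as a clue $q$ and as $f(y)$ for a queried $y$. Call this event a *match*. The expected payoff is at most the probability of a match.

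The last experiment can be simulated by a polynomial-size circuit. Given a challenge $q^*=f(y^*)$ with $y^*$ uniform, use $q^*$ as the clue string of one member-day. This leaves the distribution of the experiment unchanged. Output a queried $y$ with $f(y)=q^*$, if there is one. For the best choice of member-day, this inverts $f$ with probability at least $\mathbf P(\text{match})/k$. By Condition A, $\mathbf P(\text{match})\le k/n$ for large $n$.

The expected payoff at each date before $t_0$ is thus at most $5k/n+2/\sqrt n$, which is below $3/\sqrt n$ for large $n$. ∎
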